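# Cavitation in the Hessian–Riemannian flow for time-dependent mean field games: a critical terminal cost and the optimal positivity bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessian–Riemannian flow (HRF) of Yan, Yang, and Zhang solves a discretized time-dependent mean field game while keeping the density positive. We show that this positivity is not uniform in the time step $\Delta t$. We consider convex Hamiltonians with Lipschitz gradient and monotone couplings with at most a logarithmic singularity.

First, let the initial density be uniform, let the terminal cost be $A$ times the indicator of a regular set of area $\mu<1/4$, and start the flow from $M\equiv1$, $U\equiv0$. We compute the terminal mass of that set, averaged over a short interval of flow time, with an error that is uniform in the spatial mesh. Its limit vanishes exactly when $A\ge 2\arcsin\sqrt\mu/\sqrt{\mu(1-\mu)}$. Above this threshold, on a fixed spatial grid, the density falls below $\exp(-c\Delta t^{-\gamma})$.

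Second, fix a spatial grid of even side and a translation-invariant game with Lipschitz coupling, so that the equilibrium density is $1$. We construct bounded initial guesses, at Bregman divergence $O(\varepsilon)$ from equilibrium, for which the smallest density along the flow is $\exp(-\Theta(\varepsilon/\Delta t))$. Thus the lower bound given by the Lyapunov function of the HRF is optimal up to the constant in the exponent.

**Keywords:** mean field games, monotone flows, positivity, Toda lattice, relative entropy

## 1. Introduction

In this paper, we determine how close to zero the density can come along the Hessian–Riemannian flow (HRF) that Yan, Yang, and Zhang [19] introduced for time-dependent mean field games (MFGs). These games, due to Lasry and Lions [14] and to Huang, Malhamé, and Caines [13], model Nash equilibria among a continuum of identical agents. On the torus $\mathbb T^2$, the value function $u$ and the density $m$ solve

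$$
\begin{cases}
-\partial_tu-\nu\Delta u+H(x,Du)=f(m)+V(x),\\
\partial_tm-\nu\Delta m-\operatorname{div}(mD_pH(x,Du))=0,\\
m(\cdot,0)=m_0,\qquad u(\cdot,T)=u_T .
\end{cases}\tag{1.1}
$$

The HRF acts on a finite-difference discretization of (1.1) with mesh sizes $h$ and $\Delta t=T/N$. It freezes the slices $M_0$ and $U_N$ and moves all other slices in an artificial time $s$, using the Hessian of the entropy as a metric. Under monotonicity assumptions, and provided that the discrete system has a solution, [19] proves that the flow keeps the density positive and converges from every feasible initial guess.

The density is kept away from zero by a decreasing Bregman divergence, in which each time slice has weight $\Delta t$. If $D_0$ is the initial divergence, then for fixed $h$ and a coupling bounded near zero, this argument gives

$$
M_k(s)\ge c\,\exp(-CD_0/\Delta t).\tag{1.2}
$$

The equilibrium density, in contrast, is bounded below independently of $\Delta t$ (Proposition 2.3). Since positivity is the purpose of the entropic metric, it is natural to ask whether (1.2) can be replaced by a uniform bound, or at least by a polynomial one. We show that it cannot.

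The reason is that the time slices of the HRF form a chain of particles. After the rescaling $\tau=s/\Delta t$, the flow is, to leading order, a family of Toda lattices, one for each spatial node, coupled by the mass constraint. The value function is the velocity, the density is the pressure, and the frozen terminal cost is a piston. If the piston withdraws faster than the chain can follow, a gap opens at a rate of order one in $\tau$. The length of this gap is $\log(1/M)$. We call this *cavitation*.

Under Assumption 2.1 below, we prove the following results.

1. **A critical terminal cost.** Let $m_0\equiv1$ and $u_T=A\mathbf 1_K$, where $K$ is a regular set of area $\mu<1/4$, and start from $M\equiv1$, $U\equiv0$. As $s\to0$ and $\Delta t/s\to0$, the terminal mass of $K$, averaged over $[0,s]$, converges uniformly in $h$ to
$$
\sin^2\Big(\big(\arcsin\sqrt\mu-\tfrac A2\sqrt{\mu(1-\mu)}\big)_+\Big).
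$$
The limit does not depend on $\nu$, $H$, $f$, $V$, or $T$ (Theorem 3.1). For fixed $h$ and $A$ strictly above the threshold, the density falls below $\exp(-c\Delta t^{-\gamma})$ (Theorem 3.2).

2. **Optimality of (1.2).** On every fixed grid of even side, for every translation-invariant game with Lipschitz coupling, there are bounded initial guesses that attain (1.2) up to the constant in the exponent. This holds for arbitrarily small $D_0$ (Theorem 3.4).

### 1.1. Related Work on Monotone Flows and Nonlinear Lattices

Monotone flows for stationary MFGs appear in [3]. They are extended to time-dependent finite-state games in [10], where an additional projection enforces nonnegativity. Hessian–Riemannian flows come from convex programming [4] and were adapted to stationary MFGs in [11]. More recent methods use Bregman projections for regularized stationary systems [2], or combine an entropic step with a Sobolev metric for the multiplier and obtain mesh-independent step sizes [5]. These are different dynamics. For the time-dependent HRF, the closest result is [19, Proposition 2.4], whose proof gives a mesh-dependent positive lower bound. We know of no earlier result showing that this bound must degenerate.

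For the Toda lattice [18], the piston problem with cavitation was solved by Deift, Kamvissis, Kriecherbauer, and Zhou [7] using complete integrability. Their method does not apply here, because the mass constraint changes the leading-order force and the MFG adds spatial interactions. For non-integrable chains, smooth continuum limits are covered by Strang's theorem [17], and Riemann problems are studied, largely numerically, in [12]. Our waves start from a discontinuity and reach vacuum, and our proofs use no integrable structure.

We borrow several ideas from hyperbolic conservation laws. These are the relative entropy method and its favorable sign on rarefaction waves [6, 8], the description of a boundary value by entropy inequalities [9], square-root variables near vacuum [16], and Riccati estimates along characteristics [15].

### 1.2. Organization

Section 2 recalls the HRF and writes it as a lattice. Section 3 states the results on cavitation, and Section 4 discusses their scope. The proofs are given in Appendix A.

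## 2. The HRF as a Nonlinear Lattice

### 2.1. The Discretized MFG and the HRF

We use the scheme of [1], as in [19]. Let $\mathbb T_h^2$ be the periodic grid with spacing $h=1/N_h$, where $N_h\ge2$. For grid functions, set $\langle y,y'\rangle=h^2\sum_xy(x)y'(x)$ and $\|y\|^2=\langle y,y\rangle$. For a set of nodes, write $|K|=\langle\mathbf 1_K,1\rangle$. A *density* is a positive grid function $M$ with $\langle M,1\rangle=1$.

Let $D_i^\pm$ be the one-sided differences, $\Delta_h$ the five-point Laplacian, and $[D_hU]=(D_1^+U,D_1^-U,D_2^+U,D_2^-U)$. Given a numerical Hamiltonian $g(x,q)$, with $q\in\mathbb R^4$, define

$$
\begin{aligned}
\mathcal G(U)&=\nu\Delta_hU-g(\cdot,[D_hU])+V,\\
\mathcal S(M,U)&=-\nu\Delta_hM-D_1^-(Mg_{q_1})-D_1^+(Mg_{q_2})-D_2^-(Mg_{q_3})-D_2^+(Mg_{q_4}),
\end{aligned}
$$

where the derivatives of $g$ are evaluated at $(\cdot,[D_hU])$. The following assumption is in force throughout.

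**Assumption 2.1 (Data).** The viscosity satisfies $\nu\ge0$, and $V$ is bounded. Moreover, for some $L>0$:

- The function $g$ is continuous, convex and $C^1$ in $q$, nonincreasing in $q_1,q_3$, and nondecreasing in $q_2,q_4$. It satisfies
$$
|\nabla_qg(x,q)-\nabla_qg(x',q')|\le L\big(|q-q'|+(1+|q|)|x-x'|\big).
$$
- The coupling $f:(0,\infty)\to\mathbb R$ is nondecreasing and locally Lipschitz, and $f(m)\ge-L(1+|\log m|)$ for $m\le1$.

An example is the Godunov discretization of $H(p)=|p|^2/2$, with $f$ a positive power or the logarithm. This example also satisfies the structural assumptions of [19].

Fix a density $M_0$ and set $U_N=u_T$. The HRF of [19, Proposition 2.3] is

$$
\frac{dM_k}{ds}=-M_k\big(r_k-\langle M_k,r_k\rangle\big),\qquad
\frac{dU_{k-1}}{ds}=-\frac{M_k-M_{k-1}}{\Delta t}-\mathcal S(M_k,U_{k-1}),\tag{2.1}
$$

for $k=1,\dots,N$, where

$$
r_k=\frac{U_k-U_{k-1}}{\Delta t}+\mathcal G(U_{k-1})+f(M_k).
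$$

Each $M_k$ remains a density, and each $\langle U_k,1\rangle$ is conserved. An *equilibrium* $(M^\dagger,U^\dagger)$ is a stationary point of (2.1) whose value slices have the same averages as the initial guess. Adding a suitable constant to each value slice turns it into a solution of the discretized MFG, with all $r_k=0$ [19, Remark 2.6].

### 2.2. The Lattice Form and Relative Entropy

We count the slices from the terminal time. Set

$$
\tau=s/\Delta t,\qquad m_j=M_{N+1-j},\qquad u_j=U_{N-j}.
$$

Then $u_0=u_T$ and $m_{N+1}=M_0$ are fixed. With a prime denoting $d/d\tau$, the flow becomes

$$
\begin{aligned}
(\log m_j)'&=u_j-u_{j-1}+\lambda_j-\Delta t\big(\mathcal G(u_j)+f(m_j)\big),\\
u_j'&=m_{j+1}-m_j-\Delta t\,\mathcal S(m_j,u_j),
\end{aligned}\qquad 1\le j\le N,\tag{2.2}
$$

where the scalar $\lambda_j(\tau)$ enforces unit mass. Without $\lambda_j$ and the terms containing $\Delta t$, this is the Toda lattice at each node.

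A *comparison state* consists of densities $\bar m_1,\dots,\bar m_{N+1}$ and grid functions $\bar u_0,\dots,\bar u_N$, all locally Lipschitz in $\tau$. We write

$$
\rho_j=m_j-\bar m_j,\qquad w_j=u_j-\bar u_j,\qquad R_j=\rho_j-\bar m_j\log\frac{m_j}{\bar m_j}\ge0,
$$

and define the relative entropy of a slice and its flux by

$$
e_j=\langle R_j,1\rangle+\tfrac12\|w_j\|^2,\qquad J_j=\langle\rho_{j+1},w_j\rangle .
$$

**Lemma 2.2 (Relative entropy inequality).** *For arbitrary grid functions $\bar f_j(\tau)$ and scalars $\bar\lambda_j(\tau)$, set*

$$
\begin{aligned}
\ell_j&=(\log\bar m_j)',\\
b_j&=\bar u_j-\bar u_{j-1}+\bar\lambda_j-\Delta t\big(\mathcal G(\bar u_j)+\bar f_j\big),\\
d_j&=\bar u_j'-(\bar m_{j+1}-\bar m_j)+\Delta t\,\mathcal S(\bar m_j,\bar u_j).
\end{aligned}
$$

*Then, for $1\le j\le N$ and almost every $\tau$,*

$$
e_j'\le J_j-J_{j-1}+\langle\ell_j,R_j\rangle-\langle\ell_j-b_j,\rho_j\rangle-\langle d_j,w_j\rangle-\Delta t\langle f(m_j)-\bar f_j,\rho_j\rangle.\tag{2.3}
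$$

*Moreover, every solution of (2.1) exists for all $s\ge0$.*

Choosing an equilibrium as the comparison state recovers the Lyapunov function of [19]. Its initial value is

$$
D_0=\Delta t\sum_{k=1}^N\Big(\Big\langle M_k^\dagger,\log\frac{M_k^\dagger}{M_k(0)}\Big\rangle+\frac12\|U_{k-1}(0)-U_{k-1}^\dagger\|^2\Big).
$$

The next proposition is the positivity argument of [19], with the dependence on $\Delta t$ made explicit.

**Proposition 2.3 (The Lyapunov bound).** *Fix $h$ and the data, and suppose that $f$ is bounded on $(0,1]$. There are $c,C>0$, independent of $\Delta t$ and of the initial guess, such that, whenever an equilibrium exists,*

$$
M_k^\dagger\ge c,\qquad M_k(s)\ge c\exp(-CD_0/\Delta t)\qquad\text{for all }k\text{ and all }s\ge0 .
$$

## 3. Cavitation of the HRF

### 3.1. A Critical Terminal Cost

Let $K\subset\mathbb T_h^2$ and $A>0$. We charge $A$ to the agents who finish in $K$, and we use the same initial guess as the experiments in [19, Section 4.3]:

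$$
M_0\equiv1,\qquad u_T=A\mathbf 1_K,\qquad M_k(0)\equiv1,\quad U_{k-1}(0)\equiv0\quad(1\le k\le N).\tag{3.1}
$$

Set $\mu=|K|$ and

$$
\sigma=\sqrt{\mu(1-\mu)},\qquad \varphi_0=\arcsin\sqrt\mu,\qquad A_*=\frac{2\varphi_0}{\sigma},\qquad P(A)=\sin^2\Big(\big(\varphi_0-\tfrac{\sigma A}2\big)_+\Big).
$$

Thus $P(A)=0$ exactly when $A\ge A_*$.

Let $\Gamma_n$ be the set of nodes within $\ell^\infty$-distance $nh$ of both $K$ and its complement. We call $K$ *$L_K$-regular* if $|\Gamma_n|\le L_Knh$ for all integers $n\ge0$. The nodes of a fixed disc or rectangle form such a set, with $L_K$ independent of $h$.

**Theorem 3.1 (Threshold for vacuum formation).** *Fix $0<\mu_0\le\mu_1<1/4$ and $\kappa\in\big(\frac{2\mu_1}{1-2\mu_1},1\big)$. Consider (3.1), where $K$ is $L_K$-regular and $\mu\in[\mu_0,\mu_1]$. There are $s_0,C>0$ such that, for $\Delta t\le s\le s_0$,*

$$
\left|\frac1s\int_0^s\langle M_N(s'),\mathbf 1_K\rangle\,ds'-P(A)\right|\le C\left(\Big(\frac{\Delta t}{s}\Big)^{1-\kappa}+\sqrt s\right)^{1/2}.
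$$

*The constants depend only on $\mu_0,\mu_1,\kappa,L_K,A,T,\nu,g,f$, and $\sup|V|$. In particular, they do not depend on $h$ or $\Delta t$.*

For $A\ge A_*$, balancing the two error terms shows that the terminal density drops to $O(\Delta t^{(1-\kappa)/(6-4\kappa)})$ at some node and flow time, whatever the relation between $h$ and $\Delta t$. On a fixed spatial grid, we obtain a much stronger conclusion.

**Theorem 3.2 (Depth of the cavity).** *Fix $h$ and any set $K$ with $0<\mu<1/4$. Consider (3.1) with $A>A_*$, and let $0<\gamma<\frac{1-4\mu}{2-6\mu}$. There is $c>0$ such that, for all sufficiently small $\Delta t$,*

$$
\min_{0\le s\le\Delta t^\gamma}\ \min_{k,x}M_k(s,x)\le\exp(-c\,\Delta t^{-\gamma}).
$$

Theorem 3.2 includes $f(m)=\log m$, so a logarithmic coupling does not prevent cavitation. Since $h$ is fixed, its terminal cost is also the sample of a smooth function.

**Remark 3.3 (Geometric meaning of the threshold).** The number $\sigma A$ is the standard deviation of $u_T$ under the uniform density. The number $2\varphi_0$ is the distance from that density to the face $\{M=0\text{ on }K\}$ in the metric $\langle(\delta M)^2,1/M\rangle$ that defines the HRF. The threshold is reached when these two numbers agree. As $\mu\to0$, we have $A_*\to2$, the critical piston speed of the Toda lattice [7].

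### 3.2. Optimality of the Positivity Bound

We now take a game with constant data, for which $(M^\dagger,U^\dagger)=(1,0)$ is a stationary point of (2.1).

**Theorem 3.4 (The Lyapunov bound is attained).** *Fix an even $N_h$. Suppose that $g$ does not depend on $x$, that $f$ is Lipschitz on $(0,2]$, and that $V\equiv0$, $M_0\equiv1$, $u_T\equiv0$. There are $C,\varepsilon_0>0$, depending only on $h,T,\nu,g,f$, with the following property.*

*For each $\varepsilon\in(0,\varepsilon_0]$, there are Lipschitz curves of densities $m^\varepsilon(t)$ and of mean-zero grid functions $u^\varepsilon(t)$, defined for $0\le t\le T$, such that*

$$
|\log m^\varepsilon|+|u^\varepsilon|\le C,\qquad (m^\varepsilon,u^\varepsilon)=(1,0)\ \text{ for }t\le T-2\varepsilon .
$$

*For all sufficiently small $\Delta t$, the HRF whose free slices start from $M_k(0)=m^\varepsilon(k\Delta t)$ and $U_k(0)=u^\varepsilon(k\Delta t)$ has $D_0\le C\varepsilon$, and on half of the spatial nodes*

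$$
M_N(s,x)\le e^{-s/\Delta t}\qquad\text{for }0\le s\le\varepsilon/24.\tag{3.2}
$$

*Consequently,*

$$
\exp\Big(-\frac{C\varepsilon}{\Delta t}\Big)\le\inf_{s\ge0}\ \min_{k,x}M_k(s,x)\le\exp\Big(-\frac{\varepsilon}{24\,\Delta t}\Big).
$$

The theorem applies, for instance, to the quadratic Hamiltonian with $f(m)=m^3$ and any viscosity. In that case, the same trajectories converge to $(1,0)$ as $s\to\infty$, by [19, Theorem 2.5].

## 4. Conclusion

The HRF preserves positivity on each mesh. On a fixed spatial grid, however, its worst-case lower bound is exponentially small in $D_0/\Delta t$, even when the equilibrium is constant. The degeneration also occurs from the usual constant initial guess, once a two-valued terminal cost passes an explicit threshold.

In all our examples, the initial guess does not match the terminal condition, as the HRF permits. We do not know whether cavitation can occur from a smooth guess that matches both endpoint conditions. We do not claim that the exponent in Theorem 3.2 or the restriction $\mu<1/4$ is optimal, and the constants in Theorems 3.2 and 3.4 depend on $h$. Finally, our results, like the convergence theorem of [19], concern the flow itself and not its implicit Euler approximation.

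## Appendix A. Proofs of the Main Results

We begin with two elementary inequalities. Let $m,\bar m>0$, $\rho=m-\bar m$, and $R=\rho-\bar m\log(m/\bar m)$. Since $\log r\le2(\sqrt r-1)$, we have

$$
R\ge(\sqrt m-\sqrt{\bar m})^2.\tag{A.1}
$$

Moreover, for all real $\ell$ and $b$,

$$
\ell R-(\ell-b)\rho\le\max\{\ell,b\}\,R+2|\ell-b|\sqrt{\bar mR}.\tag{A.2}
$$

Indeed, if $m\le\bar m$, then $|\rho|\le2\sqrt{\bar mR}$ by (A.1). If $m>\bar m$, the left side equals $bR-(\ell-b)\bar m\log(m/\bar m)$, and

$$
0\le\bar m\log(m/\bar m)\le2\sqrt{\bar m}(\sqrt m-\sqrt{\bar m})\le2\sqrt{\bar mR}.
$$

### A.1. The Relative Entropy Inequality

*Proof of Lemma 2.2.* Differentiation gives $R_j'=\rho_j((\log m_j)'-\ell_j)+\ell_jR_j$. By (2.2),

$$
\begin{aligned}
(\log m_j)'-b_j&=w_j-w_{j-1}+\lambda_j-\bar\lambda_j-\Delta t\big(\mathcal G(u_j)-\mathcal G(\bar u_j)+f(m_j)-\bar f_j\big),\\
w_j'&=\rho_{j+1}-\rho_j-d_j-\Delta t\big(\mathcal S(m_j,u_j)-\mathcal S(\bar m_j,\bar u_j)\big).
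\end{aligned}
$$

Pair these identities with $\rho_j$ and $w_j$, respectively. The scalars drop out because $\langle\rho_j,1\rangle=0$, and the differences in $j$ give $J_j-J_{j-1}$. It remains to check that

$$
\langle\rho_j,\mathcal G(u_j)-\mathcal G(\bar u_j)\rangle+\langle w_j,\mathcal S(m_j,u_j)-\mathcal S(\bar m_j,\bar u_j)\rangle\ge0 .
$$

This is the discrete Lasry–Lions inequality [1, 19]. The viscous terms cancel. With $q=[D_hu_j]$ and $\bar q=[D_h\bar u_j]$, summation by parts turns the rest into

$$
\langle m_j,g(\bar q)-g(q)-\nabla_qg(q)\cdot(\bar q-q)\rangle+\langle\bar m_j,g(q)-g(\bar q)-\nabla_qg(\bar q)\cdot(q-\bar q)\rangle,
$$

which is nonnegative by convexity. This proves (2.3).

For global existence, take $\bar m_j=M_0$, $\bar u_j=u_T$, $\bar f_j=f(M_0)$, and $\bar\lambda_j=0$. Then $J_0=J_N=0$, and $E=\sum_{j=1}^Ne_j$ satisfies $E'\le C(1+\sqrt E)$. On bounded intervals, the trajectory therefore stays in a compact set of states with positive densities. ∎

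*Proof of Proposition 2.3.* Shift the slices of $U^\dagger$ by constants so that all $r_k$ vanish, and call the result $U^*$. Since $M_k^\dagger\le h^{-2}$, the values $f(M_k^\dagger)$ are bounded.

At a maximum point of $U^*_{k-1}$, the discrete Laplacian is nonpositive and $g(x,[D_hU^*_{k-1}])\ge g(x,0)$. Hence $\max U^*_{k-1}\le\max U^*_k+C\Delta t$. The same argument at a minimum point then gives $|U_k^*|\le C$.

The derivatives of $g$ at the equilibrium are therefore bounded, and their signs give $\mathcal S(M_k^\dagger,U_{k-1}^\dagger)\le CM_k^\dagger$. Thus $(1+C\Delta t)M_k^\dagger\ge M_{k-1}^\dagger$, and $M_k^\dagger\ge e^{-CT}\min M_0$.

Now apply (2.3) with the equilibrium as the comparison state and $\bar f_j=f(\bar m_j)$. The sum of the $e_j$ is nonincreasing and initially equals $D_0/\Delta t$. At every node, it follows that

$$
h^2M_k^\dagger\Big(\log\frac{M_k^\dagger}{M_k(s)}-1\Big)\le\frac{D_0}{\Delta t},
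$$

which proves the claim. ∎

### A.2. Proofs of Theorems 3.1 and 3.2

We compare the HRF with a family of rarefaction waves. For $0\le\xi\le1$, define

$$
\varphi(\xi)=\tfrac12\arcsin(2\sigma\xi),\qquad p=\sin^2\varphi,\qquad v=\frac{2(\varphi_0-\varphi)}{\sigma}.
$$

These functions are smooth on $[0,1]$. The function $p$ increases from $0$ to $\mu$, while $v$ decreases from $A_*$ to $0$. With $z=\log\frac p{1-p}$, the identity $\sin\varphi\cos\varphi=\sigma\xi$ gives

$$
-\xi z_\xi=v_\xi,\qquad-\xi v_\xi=\frac{p_\xi}{\sigma^2},\qquad\xi p_\xi=\frac{2p(1-p)}{1-2p}.\tag{A.3}
$$

Fix $a\in[0,A_*]$ and define $\xi_a$ by $v(\xi_a)=a$, so that $p(\xi_a)=P(a)$. Set $\theta=1+\tau$. Let $\bar p_j$, $\bar v_j$, and, for $j\ge1$, $\bar z_j$ be the values of $p,v,z$ at the point $\min\{1,\max\{\xi_a,j/\theta\}\}$.

To obtain estimates uniform in $h$, we smooth the set $K$. Fix an integer $n\ge0$ with $nh\le1$, and put $\delta=(2n+1)h$. Let $\mathcal A$ be the average over the $(2n+1)^2$ grid translations of $\ell^\infty$-length at most $nh$. Define

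$$
\psi=\mathcal A^2\mathbf 1_K,\qquad\chi=\mathcal A^2\mathbf 1_{K\setminus\Gamma_{2n}}.
$$

Then $0\le\psi\le1$, $\langle\psi,1\rangle=\mu$, and $0\le\chi\le\mathbf 1_K$. Both functions equal $\mathbf 1_K$ outside $\Gamma_{4n}$. Their differences of order $i=1,2$ are $O(\delta^{-i})$ and vanish outside $\Gamma_{4n+2}$, a set of measure $O(\delta)$. The comparison state is

$$
\bar m_j=\frac{\bar p_j}{\mu}\,\psi+\frac{1-\bar p_j}{1-\mu}\,(1-\psi),\qquad\bar u_j=\bar v_j(\chi-\mu).
$$

Each $\bar m_j$ is a density bounded by $4/3$, and $(\bar m_j,\bar u_j)=(1,0)$ for $j\ge\theta$. In particular, $E=\sum_{j=1}^Ne_j$ vanishes at $\tau=0$. Write $\Pi=\langle m_1,\mathbf 1_K\rangle$ for the terminal mass of $K$.

**Lemma A.1 (Stability of the rarefaction waves).** *Under the hypotheses of Theorem 3.1, there are $c_0,C>0$, independent of $a,n,h,\Delta t$, such that*

$$
E'+(A-a)\big(\Pi-P(a)\big)\le\frac\kappa\theta E+C\Big(\frac1\theta+nh+\theta\Delta t+\frac{(\theta\Delta t)^2}{\delta^3}\Big)\tag{A.4}
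$$

*for almost every $\tau$ with $\theta\Delta t\le\min\{T,c_0\delta^2\}$.*

*Proof.* In Lemma 2.2, take $\bar f_j=f(1)$ and choose $\bar\lambda_j$ so that

$$
b_j=(\bar v_j-\bar v_{j-1})\chi+\big(\log(1-\bar p_j)\big)'-\Delta t\,\mathcal G(\bar u_j).
$$

Assumption 2.1 and the bounds on the cutoffs give

$$
|\mathcal G(\bar u_j)|+|\mathcal S(\bar m_j,\bar u_j)|\le C\big(1+\delta^{-2}\mathbf 1_{\Gamma_{4n+2}}\mathbf 1_{\{j<\theta\}}\big).\tag{A.5}
$$

**Step 1: One-sided bounds.** Put $\kappa_1=2\mu_1/(1-2\mu_1)$. The last identity in (A.3) yields

$$
-\frac C\theta\le(\log\bar p_j)'\le0\le\big(\log(1-\bar p_j)\big)'\le\frac{\kappa_1}\theta .
$$

At each node, $\ell_j$ is a convex combination of these two derivatives. Since $\bar v_j\le\bar v_{j-1}$, $\chi\ge0$, and $\delta\le3$, we obtain

$$
\max\{\ell_j,b_j\}\le\frac{\kappa_1}\theta+\frac{C_1\Delta t}{\delta^2}.
$$

**Step 2: Consistency errors.** First omit the terms containing $\Delta t$. Outside $\Gamma_{4n}$, the functions $\ell_j-b_j$ and $d_j$ then equal

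$$
\big(\bar z_j'-\bar v_j+\bar v_{j-1}\big)\mathbf 1_K\qquad\text{and}\qquad\Big(\bar v_j'-\frac{\bar p_{j+1}-\bar p_j}{\sigma^2}\Big)(\mathbf 1_K-\mu).
$$

By (A.3) and Taylor's formula for $v$ and $p$, both are $O(\theta^{-2})$. The exceptions are the at most six indices within distance one of $\theta\xi_a$ or $\theta$, where both are $O(\theta^{-1})$. On $\Gamma_{4n}$, both functions are $O(\theta^{-1})$. They vanish at all nodes for $j>\theta+1$.

Restoring the terms bounded in (A.5) and using $N\Delta t=T$, we get

$$
Z^2:=\sum_{j=1}^N\big(\|\ell_j-b_j\|^2+\|d_j\|^2\big)\le C\Big(\frac1{\theta^2}+\frac{nh}\theta+\Delta t+\frac{\theta\Delta t^2}{\delta^3}\Big).
$$

**Step 3: The coupling.** The quantity $-(f(m_j)-f(1))\rho_j$ can be positive only if $m_j$ lies between $1$ and $\bar m_j$. If $\bar m_j<m_j<1$, then $\rho_j\le2\sqrt{m_jR_j}$ by (A.1), and $\sqrt m\,|f(m)-f(1)|$ is bounded on $(0,1]$. If $1<m_j<\bar m_j\le4/3$, then $f(m_j)$ is bounded and $|\rho_j|\le C\sqrt{R_j}$. In both cases, the quantity is at most $C\sqrt{R_j}$. Its total contribution to $E'$ is at most $C\Delta t\sqrt{NE}\le C\sqrt{\Delta t\,E}$.

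**Step 4: Boundary fluxes.** Since $\theta\le N$, we have $\bar m_{N+1}=M_0$, and hence $J_N=0$. At the other end, $\bar v_0=a$. Using $\langle\rho_1,1\rangle=0$ and then $\chi\le\mathbf 1_K$, we find

$$
\begin{aligned}
-J_0&=-(A-a)\langle\rho_1,\mathbf 1_K\rangle-a\langle\rho_1,\mathbf 1_K-\chi\rangle\\
&\le-(A-a)\big(\Pi-\langle\bar m_1,\mathbf 1_K\rangle\big)+a\langle\bar m_1,\mathbf 1_K-\chi\rangle\\
&\le-(A-a)\big(\Pi-P(a)\big)+C(\theta^{-1}+nh).
\end{aligned}
$$

**Step 5: Conclusion.** Sum (2.3) over $j$ and apply (A.2). This gives

$$
E'\le-J_0+\Big(\frac{\kappa_1}\theta+\frac{C_1\Delta t}{\delta^2}\Big)E+C(Z+\sqrt{\Delta t})\sqrt E .
$$

The last term is at most $\frac{\kappa-\kappa_1}{2\theta}E+C\theta(Z^2+\Delta t)$. Choosing $c_0=(\kappa-\kappa_1)/(2C_1)$ proves (A.4). ∎

We now identify the terminal mass by varying the parameter $a$.

*Proof of Theorem 3.1.* Let $s_0=\min\{1,T/2,c_0/2\}$. For $\Delta t\le s\le s_0$, set

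$$
\tau_1=\frac s{\Delta t},\qquad n=\Big\lfloor\frac1h\sqrt{\frac{2s}{c_0}}\Big\rfloor,\qquad\eta=\frac A2\big(\tau_1^{\kappa-1}+\sqrt s\big)^{1/2}<A .
$$

Then $nh\le\sqrt{2s/c_0}\le\delta$, and $\theta\Delta t\le2s$ on $[0,\tau_1]$. Lemma A.1 applies on this interval, and its error term is at most $C(\theta^{-1}+\sqrt s)$.

Multiply (A.4) by $\theta^{-\kappa}$ and integrate. Since $E(0)=0$ and $E\ge0$, we obtain, for all $\tau\le\tau_1$ and $a\in[0,A_*]$,

$$
(A-a)\int_0^\tau\theta^{-\kappa}\big(\Pi-P(a)\big)\le C\big(1+\sqrt s\,\tau_1^{1-\kappa}\big)\le C\eta^2\tau_1^{1-\kappa}.
$$

Set $I(\tau)=\int_0^\tau\theta^{-\kappa}(\Pi-P(A))$, and note that $P$ is Lipschitz on $[0,\infty)$. For $a=\min\{A-\eta,A_*\}$, we have $A-a\ge\eta$ and $P(a)=P(A-\eta)$. Hence $I\le C\eta\tau_1^{1-\kappa}$.

If $A+\eta\le A_*$, the choice $a=A+\eta$ gives $I\ge-C\eta\tau_1^{1-\kappa}$. Otherwise $P(A)\le C\eta$, and the same lower bound follows from $\Pi\ge0$. Integration by parts now yields

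$$
\Big|\int_0^{\tau_1}\big(\Pi-P(A)\big)\Big|\le2(1+\tau_1)^\kappa\sup_{[0,\tau_1]}|I|\le C\eta\tau_1,
$$

which is the assertion. ∎

To estimate the depth of the cavity, we find a slice near the terminal time that falls behind the piston.

*Proof of Theorem 3.2.* Here the constants may depend on $h$.

**Step 1: The entropy bound.** Write $\gamma=(1-\kappa)/(2-\kappa)$. The hypothesis on $\gamma$ means that $2\mu/(1-2\mu)<\kappa<1$. Set $\tau_1=\Delta t^{-1/(2-\kappa)}$, so that

$$
\tau_1\Delta t=\Delta t^\gamma,\qquad\tau_1^{1-\kappa}=\Delta t^{-\gamma},\qquad\tau_1^2\Delta t=\tau_1^\kappa .
$$

Every set of nodes is $h^{-1}$-regular. For small $\Delta t$, we may therefore apply Lemma A.1 on $[0,\tau_1]$ with $\mu_0=\mu_1=\mu$, $n=0$, and $a=A_*$. Since $(A-A_*)\Pi\ge0$, it gives $E'\le\kappa E/\theta+C(\theta^{-1}+\theta\Delta t)$. Thus

$$
E\le C(\theta^\kappa+\theta^2\Delta t)\le C\tau_1^\kappa\qquad\text{on }[0,\tau_1].
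$$

**Step 2: A slow slice.** Let $\zeta=(\mathbf 1_K-\mu)/\sigma^2$. Then $\langle\zeta,1\rangle=0$, $\langle u_0,\zeta\rangle=A$, and $\langle\bar u_j,\zeta\rangle=\bar v_j\le A_*$.

Set $n_1=\lceil B\tau_1^\kappa\rceil$, where $B$ is a large constant. For small $\Delta t$, we have $n_1\le N$. By Step 1, some index $1\le i\le n_1$ satisfies $\int_0^{\tau_1}\|w_i\|^2\le C\tau_1/B$. Fixing $B$ large enough, we get

$$
\int_0^{\tau_1}\langle u_i-u_0,\zeta\rangle\le-(A-A_*)\tau_1+\frac{C\tau_1}{\sqrt B}\le-\frac{A-A_*}2\,\tau_1 .
$$

**Step 3: A large gap.** Sum the first equation of (2.2) over $j\le i$ and pair it with $\zeta$. This gives

$$
\sum_{j=1}^i\langle\log m_j(\tau_1),\zeta\rangle=\int_0^{\tau_1}\langle u_i-u_0,\zeta\rangle-\Delta t\int_0^{\tau_1}\sum_{j=1}^i\langle\mathcal G(u_j)+f(m_j),\zeta\rangle .
$$

Let $\Lambda\ge0$ be the maximum of $\log(1/m_j)$ over all nodes, all $j\le n_1$, and all $\tau\le\tau_1$. Since $m_j\le h^{-2}$, we have $|\log m_j|+|f(m_j)|\le C(1+\Lambda)$ in this range. The quadratic growth of $g$ gives $|\mathcal G(u_j)|\le C(1+e_j)$. Using $\tau_1\Delta t\le1$, we conclude that

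$$
\frac{A-A_*}2\,\tau_1\le Cn_1(1+\Lambda)+C\sup_{[0,\tau_1]} E\le C\tau_1^\kappa(1+\Lambda).
$$

Hence $\Lambda\ge c\Delta t^{-\gamma}$ for small $\Delta t$. ∎

### A.3. Proof of Theorem 3.4

To reach the exponent $1/\Delta t$, we must keep the relative entropy small for $\tau$ of order $1/\Delta t$. We do this in a symmetric class of solutions, using a comparison wave that accounts for the spatial terms of the MFG.

Let $K$ be the set of nodes whose first index is even. By translation invariance and uniqueness, (2.2) preserves states of the form

$$
m_j=2p_j\mathbf 1_K+2(1-p_j)\mathbf 1_{K^c},\qquad u_j=v_j\big(\mathbf 1_K-\tfrac12\big).\tag{A.6}
$$

For a function that is constant on $K$ and on $K^c$, let $[\![\,\cdot\,]\!]$ denote its value on $K$ minus its value on $K^c$. Define

$$
S_1(p,v)=-[\![\mathcal G(u)+f(m)]\!],\qquad S_2(p,v)=-[\![\mathcal S(m,u)]\!].
$$

Both functions are Lipschitz on $[0,1]\times[-3,0]$. With $z_j=\log\frac{p_j}{1-p_j}$, the flow becomes

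$$
z_j'=v_j-v_{j-1}+\Delta t\,S_1(p_j,v_j),\qquad v_j'=4(p_{j+1}-p_j)+\Delta t\,S_2(p_j,v_j),\tag{A.7}
$$

where $v_0=0$ and $p_{N+1}=1/2$. Writing $p=\sin^2\varphi$ and $y=T-t$, we are led to the system

$$
4\varphi_s=\sin(2\varphi)(v_y+S_1),\qquad v_s=4\sin(2\varphi)\varphi_y+S_2,\tag{A.8}
$$

where $S_i=S_i(\sin^2\varphi,v)$.

**Lemma A.2 (A centered wave that reaches vacuum).** *There is $C_0$ with the following property. For every $a\in(0,1/20]$, there are $s_1\in(0,1]$ and a locally Lipschitz pair $(\varphi,v)$ on $(0,s_1]\times[0,\infty)$ that solves (A.8) almost everywhere and satisfies:*

1. *$\varphi(s,0)=0$, $\ 0<\varphi\le2a$ for $y>0$, and $|v+2|\le6a$;*
2. *$v_y\le C_0$ and $|\varphi_y|+|v_y|\le C_0\big(1+s^{-1}\mathbf 1_{\{y\le4as\}}\big)$;*
3. *$\varphi\ge a/2$ for $y\ge4as$.*

*Proof.* We prescribe one Riemann invariant at $s=0$ and the other at $s=s_1$. With this choice, the large gradient in the fan damps the gradient of the second invariant.

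**Step 1: Riemann invariants.** Set $\alpha=\varphi/2-v/8$ and $\beta=\varphi/2+v/8$. Then $\varphi=\alpha+\beta$, and (A.8) reads

$$
\alpha_s+\sin(2\varphi)\alpha_y=F_-,\qquad\beta_s-\sin(2\varphi)\beta_y=F_+,\qquad F_\pm=\tfrac18\big(\sin(2\varphi)S_1\pm S_2\big).
$$

On the box $|\alpha-\frac14|,|\beta+\frac14|\le\frac1{16}$, the derivative of $\sin2\varphi$ with respect to $\varphi$ lies in $[1,2]$. Let $L_1\ge1$ bound $|F_\pm|$ and their Lipschitz constants on this box, and put $B=L_1+1$. We take $s_1\le a/(8L_1)$ and decrease it below.

Let $X$ solve $X_s=F_-(X,-X)$ with $X(0)=1/4$. Since $F_++F_-=0$ when $\varphi=0$, the pair $(X,-X)$ is a solution of the system. For $0<\delta\le1$, we seek a solution on $[0,s_1]\times\mathbb R$ with

$$
\alpha(0,y)=\tfrac14+\min\{a,y_+/\delta\},\qquad\beta(s_1,y)=-X(s_1).
$$

Let $\mathcal K$ be the set of Lipschitz functions $\beta$ such that

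$$
|\beta+\tfrac14|\le\tfrac a4,\qquad|\beta_y|\le B,\qquad|\beta_s|\le B+L_1,\qquad\beta=-X\ \text{ for }y\le0 .
$$

This set is nonempty, convex, and compact for locally uniform convergence.

**Step 2: The forward equation.** Given $\beta\in\mathcal K$, solve for $\alpha$ by characteristics. Along them, $-a/8\le\alpha-\frac14\le9a/8$, and their speeds are at most $3a$ in absolute value.

Consider two characteristics $Y_1<Y_2$. Let $q$ and $\tilde q$ be the difference quotients of $\alpha$ and $\beta$ between them. For some $\vartheta(s)\in[1,2]$,

$$
\frac d{ds}\log(Y_2-Y_1)=\vartheta(q+\tilde q),\qquad|q_s+\vartheta q(q+\tilde q)|\le L_1(|q|+|\tilde q|).\tag{A.9}
$$

Initially $0\le q\le1/\delta$, and always $|\tilde q|\le B$. While $|q|\le1$, we have $|q_s|\le C$. For small $s_1$, it follows that $q\ge-1$ throughout, and that $|q|\le1$ if $q(0)=0$. Also, $q_s\le-q^2/2$ whenever $q$ exceeds a constant $C_2$. Hence $q\le C_2+2/(s+\delta)$.

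The characteristics therefore never meet. They define a Lipschitz solution with

$$
-1\le\alpha_y\le C_2+\frac2{s+\delta}.
$$

For $y\le0$, we have $\alpha=X$. For $y\ge a\delta+3as$, we have $|\alpha_y|\le1$ and $\alpha\ge\frac14+\frac{7a}8$.

**Step 3: The backward equation.** Given this $\alpha$, solve the second equation backward from $s_1$, and call the solution $\tilde\beta$. In reversed time, (A.9) holds again. Now $q$ is the difference quotient of $\tilde\beta$ and starts from zero, while $\tilde q\ge-1$ is that of $\alpha$. The derivative of $|q|$ in reversed time is at most

$$
2q^2+L_1|q|-\vartheta|q|\tilde q+L_1|\tilde q| .
$$

Suppose that $L_1\le|q|\le B$. The sum of the last two terms is nonpositive if $\tilde q\ge0$, and it is at most $2B+L_1$ otherwise. Thus $|q|\le B$ throughout, provided that $s_1$ is small, independently of $\delta$.

Moreover, $|\tilde\beta+\frac14|\le2L_1s_1\le a/4$, and $\tilde\beta=-X$ for $y\le0$. The equation gives $|\tilde\beta_s|\le B+L_1$. Hence $\tilde\beta\in\mathcal K$.

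**Step 4: Conclusion.** For fixed $\delta$, the map $\beta\mapsto\tilde\beta$ is continuous, by the Lipschitz bounds and the continuous dependence of the characteristics. The Schauder–Tychonoff theorem gives a fixed point.

As $\delta\to0$, a subsequence of these solutions converges locally uniformly on $\{s>0\}$, and the derivatives converge locally weakly-$*$. The limit solves (A.8). Since $v=4(\beta-\alpha)$, the preceding bounds give all the assertions except the positivity of $\varphi$ for $0<y<4as$.

The first equation in (A.8) gives $|\varphi_s|\le C|\varphi|/s$. Integrating from the time $y/(4a)$ and using assertion 3, we get $\varphi(s,y)\ge\frac a2\big(\frac y{4as}\big)^{C}$. This holds for almost every such $y$, and then for all of them by continuity. ∎

*Proof of Theorem 3.4.* Take the wave of Lemma A.2, with a small $a$ to be fixed in Step 5. Until then, the constants $C$ are independent of $a$, $\varepsilon$, and $\Delta t$.

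**Step 1: The initial guess.** The wave is Lipschitz on $\{y\ge4as\}$. It therefore has a Lipschitz trace $(\varphi^0,v^0)$ at $s=0$, with $a/2\le\varphi^0\le2a$.

Let $\varepsilon\le\varepsilon_0:=\min\{s_1,T/2\}$. Let $\iota(y)$ equal $1$ on $[0,\varepsilon]$, vanish for $y\ge2\varepsilon$, and be affine in between. We define $(m^\varepsilon,u^\varepsilon)$ at the time $t=T-y$ by (A.6), with

$$
p=\iota\sin^2\varphi^0+\tfrac12(1-\iota),\qquad v=\iota v^0 .
$$

Set $n=\varepsilon/\Delta t\le N/2$. We follow the flow for $0\le\tau\le n/24$.

**Step 2: The comparison state.** Put $\tau_0=1/(16a)$ and $\theta=\tau+\tau_0$. For small $\Delta t$, we have $\theta\Delta t\le s_1$. Define

$$
(\hat\varphi,\hat v)(\tau,\eta)=(\varphi,v)(\theta\Delta t,\eta\Delta t),\qquad\Theta=\theta+\eta .
$$

For $0\le\eta\le2(N+1)$, we have $\Delta t\le C/\Theta$. Lemma A.2 and (A.8) give

$$
|\hat\varphi_\eta|+|\hat v_\eta|\le\frac C\Theta,\qquad\hat\varphi\le\frac{C\eta}\Theta,\qquad\hat v_\eta\le C\Delta t,\qquad-\frac C\Theta\hat\varphi\le\hat\varphi_\tau\le C\Delta t\,\hat\varphi.\tag{A.10}
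$$

We mollify at the scale $\eta^{1/3}$. This scale does not depend on $\tau$, so the one-sided bounds survive. Let $\varrho$ be a smooth probability density supported in $[-\frac14,\frac14]$. For $\frac12\le\eta\le N+1$, set

$$
\mathcal Mw(\eta)=\int w(\eta+r\eta^{1/3})\varrho(r)\,dr,\qquad\Phi=\mathcal M\hat\varphi,\qquad W=\mathcal M\hat v .
$$

The averaging window lies in $[\eta/2,3\eta/2]$. On it, $\hat\varphi$ and $\hat v$ oscillate by $O(\eta^{1/3}/\Theta)$. For $i\ge1$, the $i$-th $\eta$-derivative of the kernel of $\mathcal M$ has integral zero and $L^1$ norm $O(\eta^{-i/3})$. Therefore, for $w\in\{\hat\varphi,\hat v\}$ and $i=1,2,3$,

$$
|\partial_\eta^i\mathcal Mw|\le\frac{C\eta^{(1-i)/3}}\Theta,\qquad|\partial_\eta\mathcal Mw-\mathcal Mw_\eta|\le\frac{C\eta^{-2/3}}\Theta.\tag{A.11}
$$

The second bound holds because differentiation under the integral produces the factor $1+r\eta^{-2/3}/3$. This factor is positive and bounded, so we also have $W_\eta\le C\Delta t$.

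Apply $\mathcal M$ to the rescaled system (A.8). Freezing the coefficients at $(\Phi,W)$ costs $O(\eta^{1/3}/\Theta^2)$. Since $\sin2\Phi\le C\eta/\Theta$, commuting $\mathcal M$ with $\partial_\eta$ costs the same. Thus

$$
\begin{aligned}
4\Phi_\tau&=\sin(2\Phi)(W_\eta+\Delta t\,S_1)+O(\eta^{1/3}/\Theta^2),\\
W_\tau&=4(\sin^2\Phi)_\eta+\Delta t\,S_2+O(\eta^{1/3}/\Theta^2),
\end{aligned}
$$

where $S_i=S_i(\sin^2\Phi,W)$. By (A.11), the quantities $(\eta/\Theta)W_{\eta\eta\eta}$ and $(\sin^2\Phi)_{\eta\eta\eta}$ are also $O(\eta^{1/3}/\Theta^2)$. We may therefore replace the $\eta$-derivatives by centered differences with the same error. Shifting an argument of $S_i$ by half a step costs only $O(\Delta t/\Theta)=O(\Theta^{-2})$.

We take the comparison state of the form (A.6) with

$$
\bar p_j=\sin^2\Phi(\tau,j),\qquad\bar v_j=W(\tau,j+\tfrac12),\qquad\bar z_j=\log\frac{\bar p_j}{1-\bar p_j},
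$$

and we choose $\bar f_j=f(\bar m_j)$. The jumps $[\![\ell_j]\!]$, $[\![b_j]\!]$, $[\![d_j]\!]$ of the functions in Lemma 2.2 are

$$
\begin{aligned}
\ell_j^*&=\bar z_j'=\frac{4\Phi_\tau}{\sin2\Phi}(\tau,j),\\
b_j^*&=\bar v_j-\bar v_{j-1}+\Delta t\,S_1(\bar p_j,\bar v_j),\\
d_j^*&=\bar v_j'-4(\bar p_{j+1}-\bar p_j)-\Delta t\,S_2(\bar p_j,\bar v_j).
\end{aligned}
$$

Since $\sin\Phi\le\sin2\Phi$, the preceding estimates show that

$$
\sqrt{\bar p_j}\,|\ell_j^*-b_j^*|+|d_j^*|\le\frac{Cj^{1/3}}{(\theta+j)^2},\qquad-\frac C{\theta+j}\le\ell_j^*,\,b_j^*\le C\Delta t.\tag{A.12}
$$

**Step 3: The entropy of one slice.** We omit the index $j$. Let $\Psi(z)=\log(1+e^z)$, so that $p=\Psi_z(z)$. A direct computation gives $e=\mathsf R+(v-\bar v)^2/8$ and

$$
\mathsf T:=\langle\ell,R\rangle-\langle\ell-b,\rho\rangle=\ell^*Q-(\ell^*-b^*)(p-\bar p),
$$

where

$$
\begin{aligned}
\mathsf R&=\langle R,1\rangle=\int_{\bar z}^z(z-r)\Psi_{zz}(r)\,dr,\\
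Q&=p-\bar p-\Psi_{zz}(\bar z)(z-\bar z)=\int_{\bar z}^z(z-r)\Psi_{zzz}(r)\,dr .
\end{aligned}
$$

Since $\Psi_{zzz}=(1-2\Psi_z)\Psi_{zz}$, we always have $|Q|\le\mathsf R$. Since $\bar p<1/2$, we also have $Q\ge0$ when $p\le1/2$. We claim that

$$
\mathsf T\le\frac Cn\,\mathsf R+2|\ell^*-b^*|\sqrt{\bar p\,\mathsf R}\qquad\text{if }j\ge n/4\text{ or }p\le1/2.\tag{A.13}
$$

Note that $\Delta t\le1/n$, and that $\mathsf R\ge(\sqrt p-\sqrt{\bar p})^2$ by (A.1). There are three cases.

- If $j\ge n/4$, then $|\ell^*|+|b^*|\le C/n$ and $|p-\bar p|\le2\sqrt{\bar p\,\mathsf R}+\mathsf R$.
- If $p\le\bar p$, then $\ell^*Q\le C\Delta t\,\mathsf R$ and $|p-\bar p|\le2\sqrt{\bar p\,\mathsf R}$.
- If $\bar p<p\le1/2$, write $\mathsf T=b^*Q-(\ell^*-b^*)\Psi_{zz}(\bar z)(z-\bar z)$. Here $b^*Q\le C\Delta t\,\mathsf R$. Moreover, $\mathsf R\ge\frac12\Psi_{zz}(\bar z)(z-\bar z)^2$ and $\Psi_{zz}(\bar z)\le\bar p$.

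In each case, (A.13) follows.

Suppose now that

$$
p_j\le\tfrac12\qquad\text{for all }j<n/4.\tag{A.14}
$$

This holds strictly at $\tau=0$. The coupling term in (2.3) is nonpositive, and $\langle d_j,w_j\rangle=d_j^*(v_j-\bar v_j)/4$. As long as (A.14) holds, (A.12) and (A.13) therefore give

$$
e_j'\le J_j-J_{j-1}+\frac Cn\,e_j+\frac{Cj^{1/3}}{(\theta+j)^2}\sqrt{e_j},\qquad J_j=(p_{j+1}-\bar p_{j+1})(v_j-\bar v_j).\tag{A.15}
$$

**Step 4: Localization near the terminal time.** Define

$$
\omega_j=\frac1{1+\exp(j+6\tau-n/2)},\qquad E_\omega=\sum_{j=1}^N\omega_je_j .
$$

The logarithmic derivative of $\omega_j(1-\omega_j)$ in the variable $j$ is bounded by one in absolute value. Hence $\omega_{j-1}-\omega_{j+1}\le6\omega_j(1-\omega_j)=-\omega_j'$. Pinsker's inequality $\mathsf R\ge2(p-\bar p)^2$ gives $|J_j|\le e_j+e_{j+1}$ for $1\le j<N$. Summation by parts then yields

$$
\sum_{j=1}^N\big(\omega_j(J_j-J_{j-1})+\omega_j'e_j\big)\le-\omega_1J_0+\omega_NJ_N .
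$$

Since $\omega_N\le e^{-N/2}$, the last term is at most $3e^{-N/4}\sqrt{E_\omega}$. Since $v_0=0$ and $-3\le\bar v_0<0$, we have

$$
-J_0=\bar v_0(p_1-\bar p_1)\le3\bar p_1\le C\theta^{-2}.
$$

Finally, $\sum_{j\ge1}j^{2/3}(\theta+j)^{-4}\le C\theta^{-7/3}$. Thus (A.15) implies

$$
E_\omega'\le\frac CnE_\omega+C\big(\theta^{-7/6}+e^{-N/4}\big)\sqrt{E_\omega}+C\theta^{-2}.\tag{A.16}
$$

At $\tau=0$, every averaging window lies in $\{\eta\ge1/4=4a\tau_0\}$. There the wave is Lipschitz up to $s=0$, and $\varphi\ge a/2$. For a constant $C_a$ depending on $a$, we therefore have $e_j(0)\le C_a\Delta t^2j^{2/3}$ for $j\le n$, and $e_j(0)\le C_a$ for all $j$. For fixed $a$ and $\varepsilon$, it follows that

$$
E_\omega(0)\le C_a\big(\Delta t^2n^{5/3}+Ne^{-n/2}\big)\longrightarrow0\qquad\text{as }\Delta t\to0 .
$$

**Step 5: Conclusion.** Let $E^*$ be the supremum of $E_\omega$ over an initial subinterval of $[0,n/24]$ on which (A.14) holds. Gronwall's inequality applied to (A.16) gives

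$$
E^*\le C\Big(E_\omega(0)+\big(\tau_0^{-1/6}+Ne^{-N/4}\big)\sqrt{E^*}+\tau_0^{-1}\Big).
$$

Hence $E^*\le Ca^{1/3}+o(1)$ as $\Delta t\to0$. We now fix $a$, independently of $\varepsilon$, so that $E^*\le1/100$ for all small $\Delta t$.

For $j<n/4$ and $\tau\le n/24$, we have $\omega_j\ge1/2$. Thus $e_j\le1/50$, which gives

$$
|p_j-\bar p_j|\le0.1,\qquad|v_j-\bar v_j|\le0.4 .
$$

Since $\bar p_j\le4a^2\le0.01$, we get $p_j\le0.11$. By continuity, (A.14) holds on all of $[0,n/24]$.

Since $|\bar v_1+2|\le6a\le0.3$, we have $-2.7\le v_1\le-1.3$ on this interval. By (A.7), $z_1'\le-1$ for small $\Delta t$. On $K$, therefore,

$$
M_N=2p_1\le2e^{z_1(0)}e^{-\tau}\le e^{-s/\Delta t},
$$

which proves (3.2).

With $a$ fixed, the initial guess satisfies $|\log m^\varepsilon|+|u^\varepsilon|\le C$. It differs from $(1,0)$ on at most $2n+1$ slices, so $D_0\le C\varepsilon$ for small $\Delta t$. The last assertion of the theorem follows from Proposition 2.3 and from (3.2) at $s=\varepsilon/24$. ∎

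## References

[1] Y. Achdou and I. Capuzzo-Dolcetta. Mean field games: numerical methods. *SIAM J. Numer. Anal.* 48, 2010.

[2] H. Al Abdulaziz, Y. Ashrafyan, Y. Gevorgyan, and D. Gomes. Bregman-projected mirror methods for regularized stationary mean-field games. arXiv:2606.19611, 2026.

[3] N. Almulla, R. Ferreira, and D. Gomes. Two numerical approaches to stationary mean-field games. *Dyn. Games Appl.* 7, 2017.

[4] F. Alvarez, J. Bolte, and O. Brahic. Hessian Riemannian gradient flows in convex programming. *SIAM J. Control Optim.* 43, 2004.

[5] E. Bayraktar, I. Ekren, L. Vy, and Z. Zhang. Primal–dual Kullback–Leibler Mirror-Prox for dynamic mean field games. arXiv:2611.21837, 2026.

[6] C. M. Dafermos. The second law of thermodynamics and stability. *Arch. Rational Mech. Anal.* 70, 1979.

[7] P. Deift, S. Kamvissis, T. Kriecherbauer, and X. Zhou. The Toda rarefaction problem. *Comm. Pure Appl. Math.* 49, 1996.

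[8] R. J. DiPerna. Uniqueness of solutions to hyperbolic conservation laws. *Indiana Univ. Math. J.* 28, 1979.

[9] F. Dubois and P. LeFloch. Boundary conditions for nonlinear hyperbolic systems of conservation laws. *J. Differential Equations* 71, 1988.

[10] D. Gomes and J. Saúde. Numerical methods for finite-state mean-field games satisfying a monotonicity condition. *Appl. Math. Optim.* 83, 2021.

[11] D. Gomes and X. Yang. The Hessian Riemannian flow and Newton's method for effective Hamiltonians and Mather measures. *ESAIM Math. Model. Numer. Anal.* 54, 2020.

[12] M. Herrmann and J. D. M. Rademacher. Riemann solvers and undercompressive shocks of convex FPU chains. *Nonlinearity* 23, 2010.

[13] M. Huang, R. P. Malhamé, and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Commun. Inf. Syst.* 6, 2006.

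[14] J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.* 2, 2007.

[15] P. D. Lax. Development of singularities of solutions of nonlinear hyperbolic partial differential equations. *J. Math. Phys.* 5, 1964.

[16] T. Makino, S. Ukai, and S. Kawashima. Sur la solution à support compact de l'équation d'Euler compressible. *Japan J. Appl. Math.* 3, 1986.

[17] G. Strang. Accurate partial difference methods II. Non-linear problems. *Numer. Math.* 6, 1964.

[18] M. Toda. Vibration of a chain with nonlinear interaction. *J. Phys. Soc. Japan* 22, 1967.

[19] H. Yan, X. Yang, and J. Zhang. A globally convergent flow for time-dependent mean field games and a solver-agnostic framework for inverse problems. arXiv:2603.10336, 2026.
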